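\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}

\begin{document}

\title{False convergence of the stretch move on well-conditioned\\ log-concave targets in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huijser, Goodman and Brewer observed that the stretch move of the affine invariant ensemble sampler can appear to converge while giving the wrong variances. We prove that this is a general phenomenon. Take between $n+1$ and $O(n)$ walkers in dimension $n$, updated in random pairs with a fixed stretch parameter. Start them from a standard Gaussian, and let the target be log-concave, with Hessian bounded above and below and mode within distance $O(\sqrt n)$. Then for $n^{3/2}$ iterations, outside a set of times of bounded logarithmic length, most coordinates of the centred ensemble are nearly Gaussian with one common variance, whatever the shape of the target. For a Gaussian target and a concentric Gaussian start of comparable covariance, with the number of walkers sent to infinity first, we find the whole course of the burn-in. A kinetic equation sets the size of the ensemble in time of order $1$, and a replicator equation corrects its shape in time of order $n^{3/2}$.

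\textsl{Key words:} Affine Invariant Ensemble Sampler, Stretch Move, Burn-in, Mutual Information, Scaling Limit
\end{abstract}

\section{Introduction}

The affine invariant ensemble sampler (AIES) of \citet{GW} is among the most widely used Markov chain Monte Carlo methods, largely through the package \texttt{emcee} \citep{FM}. Its default move, the stretch move, needs no gradients and no proposal covariance. The walkers are expected to take on the shape of the target by themselves.

\citet{HGB} found that in high dimensions they can fail to do so without any visible sign. On a correlated Gaussian, a short transient was followed by a long period in which trace plots looked stationary and variances were much too small. They explained the transient heuristically, from an unproved independence assumption. Their analysis leaves three questions. What state does the sampler reach? How long does it stay there? How does it leave?

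Later work has addressed other regimes. \citet{Chen} computed acceptance rates and jump distances at stationarity. \citet{ASK} studied stationary autocorrelation times by simulation and with a diffusion model. \citet{TC} proved geometric ergodicity for the related ensemble Langevin dynamics. Scaling limits out of equilibrium are known for random walk Metropolis \citep{CRR,JLM,KOS}, where the proposal is fixed in advance. We know of no earlier theorem that describes the high dimensional burn-in of the stretch move.

We give two. Theorem~\ref{thm:false} treats ensembles of size proportional to the dimension and well-conditioned log-concave targets, with no product structure. It shows that at most times up to $n^{3/2}$ the ensemble still has the shape it started with, and has changed its size to satisfy one scalar equation. Theorem~\ref{thm:limit} treats Gaussian targets in the many-walker limit used by \citet{HGB}. It proves the two-stage picture that they predicted, and gives the exact dynamics of the second stage.

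Section~\ref{sec:aies} describes the algorithm. Section~\ref{sec:results} states the results, and Section~\ref{sec:diag} applies them to convergence diagnostics. Sections~\ref{sec:finite} and~\ref{sec:many} contain the proofs.

\section{The AIES algorithm}\label{sec:aies}

Let $\pi\propto e^{-V}$ be a density on $\R^n$, $n\ge2$. Fix $a>1$; the usual choice is $a=2$. A stretch move of a walker $x$ with partner $y$ draws $z$ from the probability density $g(z)\propto z^{-1/2}$ on $[1/a,a]$ and proposes
\[
\tilde x=x+\eps(x-y),\qquad \eps=z-1.
\]
The proposal is accepted with probability $p=\phi(h)$, where $\phi(h)=\min(1,e^h)$ and
\[
h=h(z)=(n-1)\log z-V(\tilde x)+V(x).
\]
For fixed $y$, the reversal $(x,z)\mapsto(\tilde x,1/z)$ preserves the measure $p\,\pi(dx)g(z)\,dz$ and changes the sign of $h$. This is the detailed balance relation of \citet{GW}.

There are $L$ walkers $X^{(1)},\dots,X^{(L)}$. At each step an ordered pair of distinct walkers is chosen uniformly and a stretch move is attempted. One iteration, or unit of time, consists of $L$ steps, and $X(t)$ is the state after $\lfloor Lt\rfloor$ steps. The chain is reversible for $\pi^{\otimes L}$ and commutes with affine changes of coordinates.

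In the many-walker limit \citep[Proposition 2]{HGB}, a single walker attempts moves at rate $1$. Its partner at time $t$ is an independent sample from its own current law $\mu_t$. Thus
\begin{equation}\label{eq:mf}
\frac{d}{dt}\int f\,d\mu_t=\iint \E_z\big[p\,(f(\tilde x)-f(x))\big]\,d\mu_t(x)\,d\mu_t(y),
\end{equation}
where $\E_z$ averages over $z$. The right side is Lipschitz in total variation, so there is a unique solution. As in \citet{Wild}, it can be sampled by tracing partners back to time $0$. This gives a finite binary tree of moves whose leaves are independent samples from $\mu_0$.

\section{The AIES for sampling high dimensional targets}\label{sec:results}

\subsection{Log-concave targets and finitely many walkers}

We consider Gaussian starts. By affine invariance we may use coordinates in which the start is standard.

\begin{assumption}\label{ass}
For a constant $K\ge1$, we have $n<L\le Kn$, the initial walkers are independent $N(0,I)$, the potential is $C^2$ with $K^{-1}I\preceq\nabla^2V\preceq KI$, and its minimiser satisfies $|x_*|^2\le Kn$.
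\end{assumption}

Let $\bar X$ be the mean of the walkers at time $t$, and put
\[
\sigma_t^2=\frac1{nL}\sum_{j}|X^{(j)}-\bar X|^2 .
\]
For a unit vector $u$, let $\hat\mu_{t,u}$ be the empirical distribution of the $L$ numbers $u\cdot(X^{(j)}-\bar X)$. Write $\mathcal W_2$ for the quadratic Wasserstein distance.

\begin{thm}[False convergence]\label{thm:false}
For all $a$, $K$ and $\eta>0$ there is a constant $C$, independent of $n$, $L$ and $V$, with the following property. Under Assumption~\ref{ass} there is a deterministic set $\mathcal E\subset[1,n^{3/2}]$ with $\int_{\mathcal E}dt/t\le C$ such that, for every $t\in[1,n^{3/2}]\setminus\mathcal E$ and every deterministic orthonormal basis $u_1,\dots,u_n$,
\begin{align}
\frac1n\sum_{k=1}^n\E\,\mathcal W_2^2\big(\hat\mu_{t,u_k},N(0,\sigma_t^2)\big)&\le\eta,\label{eq:shape}\\
\E\,\Big|\frac{\sigma_t^2}{n}\int\Delta V\,dN(\bar X,\sigma_t^2I)-1\Big|&\le\eta .\label{eq:size}
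\end{align}
\end{thm}

The interval $[1,n^{3/2}]$ has logarithmic length $\frac32\log n$, so $\mathcal E$ is a vanishing fraction of it on that scale. Some exceptional times are unavoidable, since $\mathcal E$ must contain the initial transient. At the remaining times, \eqref{eq:shape} says that most marginals are those of the starting distribution, shifted and rescaled by a common factor. The target affects that factor through \eqref{eq:size}. For a Gaussian target with covariance $\Sigma$, this equation reads $\sigma_t^2\approx n/\tr\Sigma^{-1}$.

The benchmark of \citet{HGB} is the centred Gaussian AR(1) target, with $\Sigma_{kl}=\alpha^{|k-l|}$.

\begin{cor}\label{cor:ar}
Fix $\alpha\in(0,1)$, $m\in\R$, $\sigma_0>0$, $K$ and $\eta>0$. Run $n<L\le Kn$ walkers on the AR(1) target, with independent $N(m,\sigma_0^2)$ initial coordinates. Outside a subset of $[1,n^{3/2}]$ whose logarithmic length is bounded in $n$, the empirical covariance $\hat C$ of the walkers satisfies
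\[
\frac1n\sum_k\E\Big|\hat C_{kk}-\frac{1-\alpha^2}{1+\alpha^2}\Big|\le\eta,
\qquad \frac1n\sum_{k<n}\E|\hat C_{k,k+1}|\le\eta .
\]
\end{cor}

\begin{proof}
The eigenvalues of $\Sigma$ lie between $\frac{1-\alpha}{1+\alpha}$ and its reciprocal, so Assumption~\ref{ass} holds after standardising the start. Also $n^{-1}\tr\Sigma^{-1}\to\frac{1+\alpha^2}{1-\alpha^2}$. The standard deviations of two centred laws differ by at most their $\mathcal W_2$ distance. Apply Theorem~\ref{thm:false}, with a smaller $\eta$, to the coordinate basis and to the two bases containing $(e_k\pm e_{k+1})/\sqrt2$ for odd $k$ and for even $k$.
\end{proof}

For $\alpha=0.9$ the ensemble therefore reports variances near $0.105$ in place of $1$, and neighbour correlations near $0$ in place of $0.9$. These values do not depend on $m$ or $\sigma_0$.

\subsection{Gaussian targets and many walkers}

Each stage of the burn-in is governed by a one dimensional process.

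For the fast stage, let $\mathsf R_t$ start at $r_0>0$. At rate $1$, draw $z$ from $g$ and an independent copy $\mathsf R'$ of $\mathsf R_t$, and jump to
\begin{equation}\label{eq:kinetic}
\tilde{\mathsf R}=z^2\mathsf R+(z-1)^2\mathsf R'\qquad\text{if}\quad \tilde{\mathsf R}-\mathsf R<2\log z .
\end{equation}

For the slow stage, let $\zeta\sim N(0,1)$ and define
\[
k_s(\rho,u)=\E\,\phi\big(u(\sqrt s\,\zeta-\rho)-\tfrac32u^2\big),\qquad
\mathcal A_s\chi(\rho)=\int_\R k_s(\rho,u)\big(\chi(\rho+2u)-\chi(\rho)\big)\,du .
\]
For $s\ge1$ the jump process with generator $\mathcal A_s$ has a unique invariant law $\nu_s$, and
\[
b(s)=\iint u^2\,\E\,\phi'\big(u(\sqrt s\,\zeta-\rho)-\tfrac32u^2\big)\,du\,\nu_s(d\rho)
\]
is positive and locally Lipschitz (Proposition~\ref{prop:poisson}).

\begin{thm}[The two stages of the burn-in]\label{thm:limit}
Fix $a$, $K$ and $T$. Let $\mu_t$ solve \eqref{eq:mf} with $\pi=N(0,\Sigma)$ and $\mu_0=N(0,C_0)$. Suppose that the eigenvalues of $\Sigma^{-1}C_0$ lie in $[1/K,K]$ and that their mean tends to $r_0$. Use coordinates in which $\Sigma=I$ and $C_0$ is diagonal. The following hold as $n\to\infty$.
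\begin{enumerate}
\item[(i)] For fixed $t$, the total variation distance between $\mu_t$ and the law of $\sqrt{\mathsf R_t/r_0}\;\xi$ tends to $0$, where $\xi\sim\mu_0$ is independent of $\mathsf R_t$. Moreover $\E(\mathsf R_t-1)^2=O(t^{-2})$ as $t\to\infty$.
\item[(ii)] Put $\tau=g(1)\,t/n^{3/2}$, and let $C(\tau)$ solve
\begin{equation}\label{eq:rep}
\frac{dC}{d\tau}=2b(s)\,(sC-C^2),\qquad s=\frac{\tr C^2}{n},\qquad C(0)=\frac{nC_0}{\tr C_0}.
\end{equation}
If $t_n\to\infty$, then uniformly for $t_n\le t\le Tn^{3/2}$,
\[
\|\Cov(\mu_t)-C(\tau)\|_{\rm op}\to0 .
\]
In the same range, the moments of $\mu_t$ of any fixed degree differ from those of $N(0,C(\tau))$ by $o(1)$, uniformly in the coordinates involved.
\item[(iii)] The accepted values of $\sqrt n(z-1)$, pooled over the population and over a fixed interval $0<\tau'\le\tau\le\tau''$, have an asymptotically symmetric distribution.
\end{enumerate}
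\end{thm}

Equation~\eqref{eq:rep} is a replicator equation for the eigenvalues $c_k$ of $C$. It preserves $\tr C=n$. Hence $s$ is a weighted mean of the $c_k$, and these stay in $[K^{-2},K^2]$. Differentiating $C^{-1}$ shows that, in any coordinates,
\[
C(\tau)=\gamma\,\big(C(0)^{-1}+\theta\,\Sigma^{-1}\big)^{-1},\qquad \frac{d\theta}{d\tau}=2b(s)\gamma,\qquad\theta(0)=0,
\]
where $\gamma$ is fixed by $\tr(\Sigma^{-1}C)=n$. Since $\gamma\ge\theta+K^{-2}$, the parameter $\theta$ grows exponentially, and $C(\tau)\to\Sigma$ at a rate uniform in $n$. A similar interpolation of precision matrices, without the trace constraint, occurs for the ensemble Kalman sampler \citep{GHLS}.

Thus the fast stage multiplies all variances by the same factor, whether they were too large or too small. They then stay fixed for $1\ll t\ll n^{3/2}$, and are corrected on the scale $n^{3/2}$. This is a precise form of the qualitative part of Prediction~7 of \citet{HGB}. Their assumption that all walkers share one variance does not hold during the fast stage, because $\mathsf R_t$ is random when $r_0\neq1$.

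\section{Consequences for convergence diagnostics}\label{sec:diag}

It is standard to compare runs from several overdispersed starts. Corollary~\ref{cor:ar} shows that starts differing only in location and spread lead to the \emph{same} wrong variances, to leading order. Agreement between such variances is therefore no evidence of convergence. A statistic that also uses ensemble means, or fluctuations of lower order, may still detect the problem.

Theorem~\ref{thm:false} suggests varying the \emph{shape} of the start. Start one run from $N(0,I)$, and another with half of the variances raised to $4$. Compare the average empirical variance over that half of the coordinates with the average over the other half. At times that are exceptional for neither run, the ratio is close to $1$ in the first run and close to $4$ in the second, with high probability. This holds for every target satisfying Assumption~\ref{ass}, so the comparison exposes false convergence without any knowledge of the true variances.

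\citet{HGB} also proposed checking whether the accepted values of $z$ cluster on one side of $1$. By Theorem~\ref{thm:limit}(iii), this signal is absent throughout the slow stage, even while the covariance is still wrong.

\section{Theoretical causes of false convergence}\label{sec:finite}

The ensemble at time $t$ is a linear function of the initial ensemble. Its coefficients depend on the initial positions only through the accept--reject decisions. We shall show that these decisions carry too little information to treat different coordinates differently. Bounding the effect of an adaptive choice by mutual information is an idea of \citet{RZ} and \citet{XR}; the information in a Metropolis decision is also studied by \citet{Ohz}.

The main difficulty is that a few very elongated directions could be reshaped with little information. Such directions produce entropy quickly, and Hardy's inequality will show that they can matter only on a set of times of bounded logarithmic length.

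In this section $c,C>0$ depend only on $a$, $K$ and any exponent under discussion. The norm $\|\cdot\|$ is the Frobenius norm, and $h_\pm=\max(\pm h,0)$.

\subsection{A single move}

\begin{prop}\label{prop:move}
Suppose $0\preceq\nabla^2V\preceq KI$. Fix $x,y$, and let $d=h'(1)=n-1-\nabla V(x)\cdot(x-y)$.
\begin{enumerate}
\item[(a)] $\PP_z(|h|\le\lambda)\le C\sqrt{\lambda/n}$ for $\lambda>0$. In particular $\E_ze^{-|h|/2}\le Cn^{-1/2}$.
\item[(b)] $\E_z[p|\eps|^j]\le C(n^{-1/2}+|d|/n)^{j+1}$ for $j\ge0$.
\item[(c)] $\E_z[p\eps^2]\le Cn^{-1}(\E_zh_++n^{-1/2})$.
\item[(d)] $h\ge|d\eps|/2$ if $\eps$ has the sign of $d$ and $|\eps|\le c|d|/(n+|x-y|^2)$.
\end{enumerate}
\end{prop}

\begin{proof}
We have $h(1)=0$ and $-C(n+|x-y|^2)\le h''\le-cn$, and $g$ is bounded above and below on $[1/a,a]$. On either side of its maximum, $h$ changes by at least $cn\ell^2$ over an interval of length $\ell$. This gives (a). Part (b) follows from $h\le d\eps-cn\eps^2$, and (d) from Taylor's theorem. For (c), strong concavity gives
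\[
cn\eps^2\le h(1+\eps/2)-\tfrac12h(z)\le h(1+\eps/2)_++\tfrac12h(z)_- .
\]
Multiply by $p$, integrate, and use (a) on the last term.
\end{proof}

\subsection{Entropy and information for the ensemble}

Assumption~\ref{ass} is in force for the rest of this section.

\begin{prop}\label{prop:mom}
At all times, $\E|X^{(i)}|^8\le Cn^4$.
\end{prop}

\begin{proof}
Let $f_m$ be the density of the ensemble after $m$ steps with respect to $\pi^{\otimes L}$. Since $\pi(x)\ge e^{-Cn-K|x|^2}$, and a Markov operator contracts $L^q$, for $q=1+1/(4K)$ we have
\begin{equation}\label{eq:renyi}
\|f_m\|_{L^q}\le\|f_0\|_{L^q}\le e^{CnL}.
\end{equation}
Put $v(x)=(V(x)-V(x_*))/n$, and let $\bar v$ be its average over the walkers. Convexity and a dilation about $x_*$ give $\int e^{nv/2}d\pi\le2^n$. By \eqref{eq:renyi} and H\"older's inequality, $\PP(\bar v>\lambda)\le e^{nL(C-c\lambda)}$. So $\E\bar v^4\le C$.

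Every move satisfies $v(\tilde x)-v(x)\le\log a+h_-/n$. Hence increases of $v^4$ contribute at most $C(1+v(x)^3)$ to $\E_z[p(v(\tilde x)^4-v(x)^4)]$. Now suppose that $z\le(1+1/a)/2$ and $v(x)\ge2v(y)+C$. By convexity $v(\tilde x)\le(1-c)v(x)$, and then $h\ge0$. At least half of the partners have $v(y)\le4\bar v$. Averaged over the partner, the expected change of $v(x)^4$ is therefore at most $-c\,v(x)^4+C(1+\bar v^4)$. It follows that $\E v(X^{(i)})^4$ stays bounded.
\end{proof}

Regard $X=X(t)$ as an $L\times n$ matrix with the walkers as rows, and let $G=X(0)$. Let $\omega$ be the record of all pairs, stretch variables and decisions up to time $t$. Let $d_{ij}=n-1-\nabla V(X^{(i)})\cdot(X^{(i)}-X^{(j)})$. With $h$ the log acceptance ratio of a proposal made from $X(t)$, define the deterministic quantities
\[
e(t)=n^{-1/2}+\E h_+,\qquad U(t)=\big(\sqrt n\,e(t)\big)^{2/3},\qquad
\iota(t)=\frac1n+n^{-4/3}\int_0^te^{1/3}.
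\]
Note that $U\ge1$. We write $\mathcal I(\cdot\,;\cdot)$ for mutual information.

\begin{prop}\label{prop:budget}
We have
\begin{equation}\label{eq:three}
\frac1{L^2}\sum_{i,j}\E d_{ij}^2\le CnU,\qquad
\mathcal I(\omega;G)\le CnL\,\iota,\qquad
\int_1^{n^{3/2}}\iota(t)U(t)\,\frac{dt}t\le C .
\end{equation}
\end{prop}

\begin{proof}
\emph{First bound.} For $i\ne j$ put $\kappa=1+(|X^{(i)}|^2+|X^{(j)}|^2)/n$. Then $|d_{ij}|\le Cn\kappa$, and Proposition~\ref{prop:move}(d) gives $\E_zh_+\ge c|d_{ij}|^3/(n\kappa)^2$. By exchangeability, H\"older's inequality and Proposition~\ref{prop:mom},
\[
\E d_{ij}^2\le\big(\E[|d_{ij}|^3\kappa^{-2}]\big)^{2/3}(\E\kappa^4)^{1/3}\le C(n^2e)^{2/3}=CnU .
\]
The terms with $i=j$ contribute at most $n^2/L\le n$.

\emph{Second bound.} The pairs and stretch variables are independent of $G$. So $\mathcal I(\omega;G)$ is at most the sum, over the steps, of the entropy of the decision given its $z$. This entropy is at most the expected logarithmic loss of predicting acceptance with probability $\frac12e^{-\eps^2/\beta^2}$, for any $\beta>0$. The loss is at most
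\[
\E\big[p(\log2+\eps^2/\beta^2)\big]+\E e^{-\eps^2/\beta^2}\le C\big(\beta+\beta^{-2}\E[p\eps^2]\big).
\]
By Proposition~\ref{prop:move}(c), $\E[p\eps^2]\le Ce/n$. Take $\beta=(e/n)^{1/3}$ at each step and sum.

\emph{Third bound.} Let $H_m=\int f_m\log f_m\,d\pi^{\otimes L}$. By \eqref{eq:renyi}, $H_0\le CnL$. Let $\mathbb Q$ be the law of one stationary step $X\to X^+$, including its proposal and decision. Put $Y=h/2$ if the move is accepted and $Y=0$ otherwise. The relative entropy of $f_m(X)\mathbb Q$ with respect to $f_{m+1}(X^+)\mathbb Q$ is $H_m-H_{m+1}$. Reversal preserves $\mathbb Q$ and changes the sign of $Y$. The variational inequality for relative entropy therefore gives
\[
H_m-H_{m+1}\ge\E_mY-\log\E_{m+1}e^{-Y},
\]
where $\E_m$ refers to a step made from the state after $m$ steps. By Proposition~\ref{prop:move}(a),
\[
\E_mY\ge\tfrac12\E_mh_+-Cn^{-1/2},\qquad \E_{m+1}e^{-Y}\le1+Cn^{-1/2}.
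\]
Summing over $m$ yields $\int_0^{n^{3/2}}e\le Cn$.

Now $\iota U=(e/n)^{2/3}+n^{-1}e^{2/3}\int_0^te^{1/3}$. By H\"older's inequality the first term has bounded integral against $dt/t$ on $[1,n^{3/2}]$. For the second, H\"older's inequality and Hardy's inequality in $L^3(0,n^{3/2})$ give
\[
\frac1n\int_0^{n^{3/2}}e(t)^{2/3}\Big(\frac1t\int_0^te^{1/3}\Big)dt\le\frac3{2n}\int_0^{n^{3/2}}e\le C .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:false}}

We show that the left sides of \eqref{eq:shape} and \eqref{eq:size} tend to $0$ along any sequence of problems, times and bases for which $\iota U\to0$. Both bounds then hold whenever $\iota U\le\delta$, for some $\delta=\delta(a,K,\eta)>0$. By \eqref{eq:three}, the set $\mathcal E=\{t:\iota U>\delta\}$ has logarithmic length at most $C/\delta$, which proves the theorem. Along such a sequence $n\to\infty$ and $U=o(n)$.

We use the inequality of \citet{Tal}: the squared $\mathcal W_2$ distance from a law to the standard Gaussian is at most twice their relative entropy. Apply it to the conditional law of $G$ given an observation $O$. On an extended probability space, we obtain a standard Gaussian matrix $\tilde G$ with
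\begin{equation}\label{eq:tal}
\tilde G\text{ independent of }O,\qquad \E\|G-\tilde G\|^2\le2\,\mathcal I(O;G).
\end{equation}

\medskip\noindent\emph{Step 1: there are few elongated directions.}
Let $X^\circ$ have rows $X^{(i)}-\bar X$. Every move is a row operation, so $X^\circ=\mathsf BG$ for an $L\times L$ matrix $\mathsf B$ determined by $\omega$, with $\mathbf 1^\top\mathsf B=0$. Let $r(M)$ be the number of squared singular values of $\mathsf B$ that exceed $M$. Let $\mathsf B_*$ be obtained from $\mathsf B$ by capping the squared singular values at $1/\iota$. Using \eqref{eq:tal} with $O=\omega$,
\[
n\int_0^{1/\iota}\E r(M)\,dM=\E\|\mathsf B_*\tilde G\|^2\le2\E\|X^\circ\|^2+\frac2\iota\E\|G-\tilde G\|^2\le CnL .
\]
The interval $[U,\sqrt{U/\iota}\,]$ lies in $[0,1/\iota]$, and its logarithmic length tends to infinity. So it contains a deterministic $M$ with $M\,\E r(M)=o(L)$. Write $r=r(M)$. Since $M=o(1/\iota)$ and $1/\iota\le n<L$,
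\begin{equation}\label{eq:M}
M\ge U,\qquad M\iota\to0,\qquad M\,\E(r+1)=o(L).
\end{equation}

\medskip\noindent\emph{Step 2: conditionally, the walkers are nearly Gaussian.}
Let $Q$ be the projection onto the left singular vectors of $\mathsf B$ counted by $r$. Put $\hat Q=Q+\mathbf 1\mathbf 1^\top/L$ and $\mathsf B'=(I-Q)\mathsf B$. Then $\hat Q$ is a projection of rank $r+1$, and
\[
X=\hat QX+\mathsf B'G,\qquad \hat QX=\mathbf 1\bar X^\top+QX^\circ,\qquad\|\mathsf B'\|_{\rm op}^2\le M .
\]
By \eqref{eq:M} we can choose $\lambda$ with $M/\lambda\to0$ and $\lambda\,\E(r+1)=o(L)$. Let $\Gamma$ be an independent standard Gaussian matrix, and set $\mathsf Y=\hat Q(X+\sqrt\lambda\,\Gamma)$. Comparison with the law of the noise alone gives $\mathcal I(\mathsf Y;G\mid\omega)\le\E\|X\|^2/(2\lambda)$. So the observation $O=(\omega,\mathsf Y)$ has
\[
\mathcal I(O;G)\le CnL(\iota+1/\lambda)=o(nL/M).
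\]
Take a new $\tilde G$ from \eqref{eq:tal} for this $O$, and put $\mathsf N=\mathsf B'\tilde G$. Then
\begin{equation}\label{eq:decomp}
\E\|\mathsf Y-\hat QX\|^2=o(nL),\qquad \E\|\mathsf N-\mathsf B'G\|^2=o(nL).
\end{equation}
Let $y_i$ be the rows of $\mathsf Y$, and $s_i$ the lengths of the rows of $\mathsf B'$. These are functions of $O$. Given $O$, row $\mathsf N_i$ has law $N(0,s_i^2I)$.

From now on $i$ and $j$ are independent uniform indices, and $\E$ includes the average over them. By \eqref{eq:decomp},
\[
\E|X^{(i)}-y_i-\mathsf N_i|^2=o(n),\qquad \E|y_i|^2\le Cn,\qquad \E s_i^2\le C .
\]

\medskip\noindent\emph{Step 3: two balance conditions.}
Let $F$ be the matrix with rows $F_i=\nabla V(X^{(i)})$. The average of $d_{ij}$ over $j$ is $n-1-F_i\cdot X^\circ_i$, and the deviation of $d_{ij}$ from this average is $F_i\cdot X_j^\circ$. So \eqref{eq:three} gives
\[
\E(F_i\cdot X_i^\circ-n)^2\le CnU,\qquad \E\|X^\circ F^\top\|^2\le CL^2nU .
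\]
The matrix $QX^\circ F^\top$ has rank at most $r$. The absolute values of its diagonal entries sum to at most its trace norm, hence to at most $\sqrt r\,\|X^\circ F^\top\|$. By \eqref{eq:M} and $L\le Kn$,
\[
\E|F_i\cdot(QX^\circ)_i|\le C\sqrt{nU\,\E r}=o(n),\qquad
\E|F_i\cdot(QX^\circ)_j|\le C\sqrt{nU}=o(n).
\]
Since $\mathsf B'G=X^\circ-QX^\circ$, it follows from \eqref{eq:decomp} that in $L^1$
\begin{equation}\label{eq:balance}
n^{-1}F_i\cdot(y_i-y_j)\to0,\qquad n^{-1}F_i\cdot\mathsf N_i\to1 .
\end{equation}

Define $\Phi(y,s)=n^{-1}\E V(y+s\xi)$ with $\xi\sim N(0,I)$, and put $P_i=\nabla_y\Phi(y_i,s_i)$ and $D_i=\partial_s\Phi(y_i,s_i)$. As $\nabla V$ is Lipschitz, we may replace $F_i$ by $\nabla V(y_i+\mathsf N_i)$ in \eqref{eq:balance}. Given $O,i,j$, the two expressions then have means $P_i\cdot(y_i-y_j)$ and $s_iD_i$. By the Gaussian Poincar\'e inequality their standard deviations are at most
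\[
Cn^{-1}s_i\big(\sqrt n+\sqrt n\,s_i+|y_i|+|y_j|\big),
\]
which has expectation $O(n^{-1/2})$. Therefore, in $L^1$,
\begin{equation}\label{eq:balance2}
P_i\cdot(y_i-y_j)\to0,\qquad s_iD_i\to1 .
\end{equation}

\medskip\noindent\emph{Step 4: all walkers have the same centre and scale.}
Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\partial_s\Phi(y,s)=\frac sn\,\E\Delta V(y+s\xi)\in[s/K,Ks].
\end{equation}
By \eqref{eq:balance2}, $s_i^2$ is thus uniformly integrable, and lies in $[1/(2K),2K]$ with probability tending to $1$. Strong convexity of $V$ makes $\Phi$ strongly convex in $(y,s)$ jointly, so
\[
\frac1K\Big(\frac{|y_i-y_j|^2}n+(s_i-s_j)^2\Big)\le(P_i-P_j)\cdot(y_i-y_j)+(D_i-D_j)(s_i-s_j).
\]
The first term on the right tends to $0$ in $L^1$. The second is at most $K(s_i+s_j)^2$. It differs from $(s_i^{-1}-s_j^{-1})(s_i-s_j)\le0$ by a quantity tending to $0$ in probability, so its positive part tends to $0$ in $L^1$. Hence the left side tends to $0$ in $L^1$.

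With \eqref{eq:decomp} this gives $\E\|QX^\circ\|^2=o(nL)$. Writing $\bar s^2=L^{-1}\sum_ls_l^2$, we conclude that
\begin{equation}\label{eq:final}
\E\|X^\circ-\mathsf N\|^2=o(nL),\qquad\E|y_i-\bar X|^2=o(n),\qquad\E(s_i-\bar s)^2\to0 .
\end{equation}

\medskip\noindent\emph{Step 5: the marginals.}
For any unit vector $u$, the vector $\mathsf Nu\in\R^L$ has conditional law $N(0,\mathsf B'\mathsf B'^\top)$ given $O$. If $f$ is $1$-Lipschitz, the average of $f$ over its entries has conditional variance at most $M/L=o(1)$. Its conditional mean is within $L^{-1}\sum_l|s_l-\bar s|$ of $\int f\,dN(0,\bar s^2)$. The mean square of the entries has conditional mean $\bar s^2$ and conditional variance at most $2M\bar s^2/L$. Thus the $\mathcal W_2$ distance between the empirical law of the entries and $N(0,\bar s^2)$ tends to $0$ in probability. By uniform integrability it tends to $0$ in $L^2$, uniformly in $u$.

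Since $\sum_k|(X^\circ-\mathsf N)u_k|^2=\|X^\circ-\mathsf N\|^2$, \eqref{eq:final} now shows that $\sigma_t-\bar s\to0$ in $L^2$ and that the left side of \eqref{eq:shape} tends to $0$. Finally, $\partial_s\Phi$ is Lipschitz in $(y/\sqrt n,s)$. So \eqref{eq:balance2} and \eqref{eq:final} give $\sigma_t\,\partial_s\Phi(\bar X,\sigma_t)\to1$ in probability, and in $L^1$ by uniform integrability. By \eqref{eq:ibp}, the left side of \eqref{eq:size} tends to $0$. \qed

\section{The AIES with many walkers}\label{sec:many}

We now prove Theorem~\ref{thm:limit}. In the slow stage the radius of a walker fluctuates $n$ times faster than its direction changes. We average over the radius by the corrector method of \citet{PSV}. Constants may now also depend on $T$ and on the polynomial or moment under discussion.

\subsection{Notation}

Let $X\sim\mu_t$ be the tagged walker, and write $X=\sqrt R\,\Theta$ with $|\Theta|^2=n$. Primes refer to the partner and tildes to the proposal. We write $\E'$ for the average over the partner and $z$, and $\av f=n^{-1}\sum_kf_k$. Put
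\[
\rho=\sqrt n(R-1),\qquad W=\frac{\Theta\cdot\Theta'}{\sqrt n},\qquad S=\av{\Theta^2\Theta'^2},\qquad w=\frac\eps z\sqrt{\frac{R'}R}.
\]
In these variables a proposal is
\begin{equation}\label{eq:polar}
\tilde\Theta=\frac{\Theta-w\Theta'}N,\qquad\tilde R=z^2N^2R,\qquad N^2=1+w^2-\frac{2wW}{\sqrt n},
\end{equation}
and the slope of $h$ is $d=\sqrt n(\sqrt{RR'}\,W-\rho)-1$.

By uniqueness, $\mu_t$ is invariant under sign changes of the coordinates. So the signs of the $\Theta_k'$ are independent and uniform given their absolute values. Let $M_j=\max_k\E\Theta_k^j$ for even $j$. Khintchine's inequality, and Jensen's inequality with weights $\Theta_k^2/n$, give
\begin{equation}\label{eq:khin}
\E'W^j\le C\,\E'S^{j/2}\le CM_j .
\end{equation}
The same holds with the roles of walker and partner exchanged.

Let $\psi(R)=R-1-\log R$. The Chernoff bound gives $\pi(\psi>\lambda)\le2e^{-n\lambda/2}$. The jump kernel of the tagged walker preserves $\pi$, so as in \eqref{eq:renyi} we have $\|d\mu_t/d\pi\|_{L^q}\le e^{Cn}$ for some $q>1$. The same bound holds after one further move. Hence there is a $\lambda_0$ such that $\PP(\psi>\lambda)\le e^{-cn\lambda}$ for $\lambda\ge\lambda_0$, both before and after a move.

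Call a move \emph{regular} if $\psi(R)$, $\psi(R')$ and $\psi(\tilde R)$ are at most $\lambda_0$. On regular moves, $|w|$ is comparable to $|\eps|$, $N$ is bounded above and below, and $n\psi(R)$ is comparable to $\rho^2$. All test functions below have moments of polynomial size in $n$. States with $\psi>\lambda_0$ and irregular accepted moves therefore contribute $O(e^{-cn})$ in every $L^j$ norm, and we omit these terms.

\subsection{The fast stage}

For bounded $t$, sample $X$ from its finite tree of moves. The law of the tree and of its stretch variables does not depend on $n$. The leaves $\xi^1,\xi^2,\dots$ satisfy $\xi^i\cdot\xi^j/n\to r_0\delta_{ij}$ in probability. Two walkers that meet in the tree are linear combinations of disjoint sets of leaves. By induction along the tree, at each move
\[
h/n\to\log z-\tfrac12\big(z^2\mathsf R+\eps^2\mathsf R'-\mathsf R\big)
\]
in probability, where $\mathsf R,\mathsf R'$ are computed by rule \eqref{eq:kinetic}. This limit is nonzero for almost every $z$. So with probability tending to $1$, all decisions agree with \eqref{eq:kinetic}. That rule does not look at the leaves. The walker it produces has conditional law $N(0,(\mathsf R_t/r_0)C_0)$ given the tree and the stretch variables. This proves the total variation statement in (i), uniformly for bounded $t$.

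\subsection{Moment bounds}

Let $T_n$ be the first time at which $M_6$ reaches $15K^6+1$, or $Tn^{3/2}$ if that is earlier. We work on $[0,T_n]$, and show at the end that $T_n=Tn^{3/2}$ for large $n$.

\begin{prop}\label{prop:mfmom}
For $t\le T_n$ and every even $j$,
\begin{equation}\label{eq:mfmom}
M_j\le C,\qquad\E\rho^j\le C\Big(1+\frac{\sqrt n}{1+t}\Big)^j .
\end{equation}
If $t\ge\sqrt n$, and $H\ge0$ has bounded moments and is determined by the walker's path up to time $t-\sqrt n$, then
\begin{equation}\label{eq:lag}
\E[H\rho^j]\le C\,\E H+o(1).
\end{equation}
\end{prop}

\begin{proof}
\emph{The radius.} Put $\Psi=n\psi(R)$. By \eqref{eq:polar}, and since $N^2\ge\max(c,1-W^2/n)$,
\[
\tilde\Psi-\Psi=-2h-2\log z-n\log N^2\le-2h+C(1+W^2).
\]
Proposition~\ref{prop:move}(a) then gives $\E_z[p(\tilde\Psi-\Psi)_+^l]\le Cn^{-1/2}(1+|W|)^{2l+1}$ for $l\ge1$.

Suppose that $M_{2m+2}\le C$. By \eqref{eq:khin}, increases of $\Psi^m$ contribute at most $Cn^{-1/2}(1+\Psi^{m-1})$ to its drift. Also $|W|\le C$ for at least half of the partners. For these, if $|\rho|$ exceeds a large constant, Proposition~\ref{prop:move}(d) gives a set of $z$ of probability $c|\rho|/\sqrt n$ on which $h\ge c\rho^2$. On that set $\tilde\Psi\le(1-c)\Psi$. Hence
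\[
\E'[p(\tilde\Psi^m-\Psi^m)]\le n^{-1/2}\big(C-c\Psi^{m+1/2}\big).
\]
By Jensen's inequality, $y=\E\Psi^m$ satisfies $dy/dt\le n^{-1/2}(C-cy^{1+1/(2m)})$. After a time $t$ we thus have $y\le C(1+\sqrt n/t)^{2m}$, whatever its initial value. Also $y\le Cn^m$. This proves the second bound in \eqref{eq:mfmom} for $j=2m$. The same argument, run from time $t-\sqrt n$ under the law weighted by $H+1/n$, proves \eqref{eq:lag}. The definition of $T_n$ allows $m=2$ at once. All $m$ will be allowed when the $M_j$ have been bounded.

\emph{The coordinates.} We have $N^2\ge1+w^2/2$ unless $|w|<4|W|/\sqrt n$. The latter event has $z$-probability at most $C|W|/\sqrt n$, and on it $N^2\ge1+w^2/2-2W^2/n$. Therefore
\[
\frac d{dt}\E\Theta_k^j\le\E\Big[p\Big(\frac{(\Theta_k-w\Theta_k')^j}{1+w^2/2}-\Theta_k^j\Big)\Big]+Cn^{-3/2}\,\E\big[|W|^3(\Theta_k^j+\Theta_k'^j)\big].
\]
Condition on everything except the sign of $\Theta_k'$. Then $p$ is a nonincreasing function of $(\Theta_k-w\Theta_k')^2$, so its covariance with $(\Theta_k-w\Theta'_k)^j$ is nonpositive. For an upper bound we may thus replace this power by its average over the sign. By Young's inequality, that average is at most $(1+w^2/2)\Theta_k^j+Cw^2\Theta_k'^j$. By Proposition~\ref{prop:move}(b), the first term is then at most
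\[
Cn^{-3/2}\,\E\big[(1+|\rho|+|W|)^3\Theta_k'^j\big].
\]
Now $\rho$ is independent of the partner. By \eqref{eq:khin}, the conditional mean of $|W|^3$ given either walker is bounded. The case $m=2$ above gives
\[
\frac d{dt}\E\Theta_k^j\le C\big(n^{-3/2}+(1+t)^{-3}\big)\E\Theta_k^j .
\]
The coefficient has bounded integral over $[0,Tn^{3/2}]$, so $M_j\le C$.
\end{proof}

\subsection{The generator}

The generator of the tagged walker in the slow time $\tau$ is
\[
\mathcal Gf=n^{3/2}g(1)^{-1}\,\E'\big[p\,(f(\tilde X)-f(X))\big].
\]
Let $f$ be a fixed polynomial in a bounded number of the $\Theta_k$. All estimates below are uniform in the choice of these coordinates. Write $\mathsf P$ for a polynomial in their absolute values and those of the corresponding $\Theta_k'$. Taylor expansion of \eqref{eq:polar} gives
\begin{multline}\label{eq:taylor}
f(\tilde\Theta)-f(\Theta)=-w\,\Theta'\cdot\nabla f+\Big(\frac{wW}{\sqrt n}-\frac{w^2}2\Big)\Theta\cdot\nabla f+\frac{w^2}2\,\Theta'^\top\nabla^2f\,\Theta'\\
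+O\Big(|\eps|\big(|\eps|+|W|/\sqrt n\big)^2\,\mathsf P\Big).
\end{multline}

To treat the first term, write $h=h_k+z\eps X_kX_k'$, where $h_k$ does not depend on the sign of $X_k'$. Averaging over that sign,
\begin{equation}\label{eq:flip}
\E'[pw\Theta_k']=\Theta_k\,\E'\Big[\eps^2R'\,\Theta_k'^2\cdot\frac12\int_{-1}^1\phi'(h_k+vz\eps X_kX'_k)\,dv\Big].
\end{equation}
Here $0\le\phi'\le\phi$. The argument of $\phi'$ is a convex combination of the functions $h$ for the two signs. It is therefore strongly concave in $z$ and vanishes at $z=1$, so the proof of Proposition~\ref{prop:move}(b) applies to it. We obtain $|\mathcal Gf|\le\E'[(1+|\rho|+|W|)^3\mathsf P]$, and by \eqref{eq:mfmom},
\begin{equation}\label{eq:slow}
\Big|\frac d{dt}\E f(\Theta)\Big|\le C\big(n^{-3/2}+(1+t)^{-3}\big).
\end{equation}
So $\E f$ changes by at most $Ct_0^{-2}+o(1)$ between a fixed time $t_0$ and time $\sqrt n$. Up to time $t_0$, the fast stage and \eqref{eq:mfmom} identify $\E f$. Letting $t_0\to\infty$ gives
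\begin{equation}\label{eq:early}
\E f(\Theta)=\int f\,dN(0,C(0))+o(1)\qquad\text{uniformly for }t\le\min(\sqrt n,T_n).
\end{equation}
In particular $T_n>\sqrt n$ for large $n$.

From now on $\sqrt n\le t\le T_n$, so that $\rho$ has bounded moments. Define
\[
J_m(D)=\int u^m\phi(uD-\tfrac32u^2)\,du,\qquad
A(\rho,s)=\E J_2(\sqrt s\,\zeta-\rho),\qquad B(\rho,s)=\E J_1'(\sqrt s\,\zeta-\rho).
\]
Symmetry about $u=D/3$ gives $J_1=DJ_0/3$. Also
\[
J_0(D)=\tfrac23|D|+2\int_0^\infty e^{-|D|v-3v^2/2}\,dv
\]
has two bounded derivatives. Let $\chi$ be continuous with polynomial growth. These formulas and $0\le\phi'\le\phi$ show that each of $F=A$, $F=B$ and $F(\rho,s)=\mathcal A_s\chi(\rho)$ has polynomial growth and satisfies
\begin{equation}\label{eq:lip}
|F(\rho,S)-F(\rho,s)|\le C(1+|\rho|+S+s)^C\,|S-s|\qquad(S\ge0,\ s\ge1).
\end{equation}

\begin{prop}\label{prop:gen}
Uniformly for $\sqrt n\le t\le T_n$, with errors tending to $0$ in every $L^j$,
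\begin{align}
\mathcal Gf&=\sum_k\E'\Big[\tfrac12A(\rho,S)\big(\Theta_k'^2\partial_k^2f-\Theta_k\partial_kf\big)+B(\rho,S)(S-\Theta_k'^2)\Theta_k\partial_kf\Big]+o(1),\label{eq:gen}\\
n^{-1}\mathcal G\big(f\chi(\rho)\big)&=f\,\E'[\mathcal A_S\chi(\rho)]+o(1).\label{eq:genfast}
\end{align}
\end{prop}

\begin{proof}
Substitute $\eps=u/\sqrt n$. Suppose that $\rho,\rho',W$ and the relevant coordinates stay bounded. Then, for fixed $u$ and with $D=W-\rho$,
\[
h=uD-\tfrac32u^2+o(1),\qquad \sqrt n\,w=u+o(1),\qquad\tilde\rho=\rho+2u+o(1).
\]
The argument of $\phi'$ in \eqref{eq:flip} has the same limit as $h$. The bound $h\le d\eps-cn\eps^2$ justifies dominated convergence in $u$. Proposition~\ref{prop:move}(b) and \eqref{eq:mfmom} then remove the restriction to bounded values. By \eqref{eq:taylor} and \eqref{eq:flip},
\[
\mathcal Gf=\E'\Big[-J_1'(D)\sum_k\Theta_k'^2\Theta_k\partial_kf+\big(WJ_1(D)-\tfrac12J_2(D)\big)\Theta\cdot\nabla f+\tfrac12J_2(D)\,\Theta'^\top\nabla^2f\,\Theta'\Big]+o(1).
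\]

Removing the coordinates of $f$ from $W$ and $S$ changes them by $o(1)$. Given $X$ and all $|\Theta_l'|$, the rest of $W$ is a weighted sum of independent signs. Its largest weight is at most $\max_l|\Theta_l\Theta'_l|/\sqrt n$, which tends to $0$ by \eqref{eq:mfmom}. By Lindeberg's theorem and the moment bounds, we may replace $W$ by $\sqrt S\,\zeta$, with $\zeta$ independent of everything else. The mixed derivatives then vanish on averaging over signs, and $\E_\zeta[\sqrt S\zeta\,J_1(\sqrt S\zeta-\rho)]=SB(\rho,S)$. This proves \eqref{eq:gen}.

The same steps prove \eqref{eq:genfast}, since $|\tilde\rho-\rho|\le C|u|$ and a jump changes $f$ by only $O(|\eps|\mathsf P)$.
\end{proof}

\subsection{Averaging over the radius}

\begin{prop}\label{prop:poisson}
Let $s$ range over a compact subset of $[1,\infty)$. Then $\mathcal A_s$ has a unique invariant law $\nu_s$, which is symmetric and has bounded moments. If $F$ is continuous, has polynomial growth and satisfies \eqref{eq:lip}, then $\bar F(s)=\int F(\rho,s)\,\nu_s(d\rho)$ is Lipschitz. Moreover there are continuous functions $\chi_s$, with polynomial growth uniform in $s$, such that
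\[
\mathcal A_s\chi_s=\bar F(s)-F(\cdot,s).
\]
\end{prop}

\begin{proof}
The total jump rate $\lambda(\rho)=\E J_0(\sqrt s\zeta-\rho)$ is comparable to $1+|\rho|$. The jump chain $P=I+\lambda^{-1}\mathcal A_s$ has a positive transition density, jointly continuous in its arguments and $s$. So it satisfies a uniform minorisation on each compact set. As $|\rho|\to\infty$, the next state divided by $\rho$ converges, with all moments, to the uniform law on $[-1/3,1]$. Hence $\mathcal V=1+\rho^{2m}$ satisfies $P\mathcal V\le(1-c)\mathcal V+C$ for each $m\ge1$.

Under these two conditions, Harris' theorem \citep{HM} gives a unique invariant law $\varpi$, with $|P^lf-\varpi f|\le Ce^{-cl}\mathcal V$ whenever $|f|\le\mathcal V$. The constants depend only on those in the conditions. Take
\[
\nu_s\propto\varpi/\lambda,\qquad\chi_s=\sum_{l\ge0}P^l\big((F(\cdot,s)-\bar F(s))/\lambda\big).
\]
Symmetry follows from uniqueness and $k_s(-\rho,-u)=k_s(\rho,u)$. Finally,
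\[
\int F(\cdot,s)\,d\nu_{s'}-\bar F(s)=\int(\mathcal A_{s'}-\mathcal A_s)\chi_s\,d\nu_{s'}=O(|s-s'|)
\]
by \eqref{eq:lip}, which shows that $\bar F$ is Lipschitz.
\end{proof}

Note that $\bar B=b$. Let $\tau_1=g(1)/n$ be the slow time corresponding to $t=\sqrt n$. For the rest of the proof set
\[
v_k=\E\Theta_k^2,\qquad s=\av{v^2}=\E S,\qquad\Delta=\big(\E'(S-s)^2\big)^{1/2}.
\]
Then $1\le s\le C$ and $\Delta\le C$. By \eqref{eq:slow}, $v_k$ and $s$ are uniformly Lipschitz in $\tau\ge\tau_1$. Define
\[
\bar{\mathcal G}f=\sum_k\Big[\tfrac12\bar A(s)\big(v_k\partial_k^2f-\Theta_k\partial_kf\big)+b(s)(s-v_k)\Theta_k\partial_kf\Big].
\]

\begin{prop}\label{prop:avg}
There is an exponent $j_0$ such that the following holds with $\hat\rho=1+|\rho|^{j_0}$. For deterministic weights $\ell$ that are uniformly bounded and Lipschitz,
\begin{equation}\label{eq:avg}
\int_{\tau_1}^\tau\ell\,\mathcal Gf=\int_{\tau_1}^\tau\ell\,(\bar{\mathcal G}f+r_f)+o(1)\quad\text{in }L^2,\qquad
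|r_f|\le C\hat\rho\,\Delta\sum_k\big(|\partial_k^2f|+|\Theta_k\partial_kf|\big).
\end{equation}
The error is uniform in $\tau$, in $\ell$ and in the coordinates of $f$.
\end{prop}

\begin{proof}
In \eqref{eq:gen}, replace $S$ by $s$. By \eqref{eq:lip}, \eqref{eq:khin} and the Cauchy--Schwarz inequality for $\E'$, the error has the form allowed for $r_f$. Since $\E'\Theta_k'^2=v_k$, it remains to replace $F(\rho,s)$ by $\bar F(s)$, for $F=A$ and $F=B$. In each case $F$ is multiplied by a polynomial $f_1(\Theta)$ and a deterministic Lipschitz weight $\ell_1$.

For a fixed $\chi$, apply Dynkin's formula to $n^{-1}\ell_1f_1\chi(\rho)$ on any time interval. The boundary terms and the term with the derivative of $\ell_1$ are $O(1/n)$. The martingale has variance $O(1/n)$, since its jumps have size of order $1/n$ and occur at rate of order $n$. By \eqref{eq:genfast},
\begin{equation}\label{eq:osc}
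\int\ell_1f_1\,\E'[\mathcal A_S\chi(\rho)]\to0\qquad\text{in }L^2 .
\end{equation}

Fix $\delta>0$ and divide time into intervals of length $\delta$. On each, choose $s_*\in1+\delta\mathbb Z_{\ge0}$ within $C\delta$ of $s$. By Proposition~\ref{prop:poisson} and \eqref{eq:lip},
\[
F(\rho,s)-\bar F(s)=-\mathcal A_{s_*}\chi_{s_*}(\rho)+O(\hat\rho\,\delta)=-\E'[\mathcal A_S\chi_{s_*}(\rho)]+O\big(\hat\rho\,(\Delta+\delta)\big),
\]
with constants independent of $\delta$. Only finitely many functions $\chi_{s_*}$ occur, so \eqref{eq:osc} disposes of the first term. The term $O(\hat\rho\Delta)$ goes into $r_f$. This proves \eqref{eq:avg} with error $O(\delta)+o(1)$. Let $\delta\to0$ sufficiently slowly.
\end{proof}

\subsection{The slow stage}

It remains to show that $S$ concentrates. This takes the place of the independence assumption of \citet{HGB}.

\begin{prop}\label{prop:conc}
Uniformly for $\sqrt n\le t\le T_n$, we have $\|\hat\rho\,\Delta\|_{L^2}\to0$.
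\end{prop}

\begin{proof}
We have $\bar{\mathcal G}\Theta_k^2=\bar A(s)v_k-\gamma_k\Theta_k^2$, where $\gamma_k=\bar A(s)+2b(s)(v_k-s)$ is deterministic and bounded. Fix $\tau$, and put $\ell_k(\tau')=\exp(-\int_{\tau'}^\tau\gamma_k)$ and $q_k=\Theta_k^2-v_k$. Let $\mathcal M_k$ be the Dynkin martingale of $\Theta_k^2$. Apply Dynkin's formula to $\ell_k\Theta_k^2$, use \eqref{eq:avg}, and subtract expectations. Uniformly in $k$, this gives
\begin{equation}\label{eq:duhamel}
q_k(\tau)=m_k+(\beta_k-\E\beta_k)+o(1)\qquad\text{in }L^2,
\end{equation}
where
\[
m_k=\ell_k(\tau_1)q_k(\tau_1)+\int_{\tau_1}^\tau\ell_k\,d\mathcal M_k,\qquad \beta_k=\int_{\tau_1}^\tau\ell_k\,r_{\Theta_k^2}.
\]
Because $\av{\Theta^2}=1$, we have the pathwise bound
\[
\av{|\beta|}\le C\Lambda(\tau),\qquad\text{where }\Lambda(\tau)=\int_{\tau_1}^\tau\hat\rho\,\Delta .
\]

The $m_k$ have bounded variance, and they are asymptotically uncorrelated. Indeed, for $k\ne l$, \eqref{eq:early} gives $\E[q_k(\tau_1)q_l(\tau_1)]=o(1)$. The predictable covariation of $\mathcal M_k$ and $\mathcal M_l$ has rate
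\[
\mathcal G(\Theta_k^2\Theta_l^2)-\Theta_k^2\,\mathcal G\Theta_l^2-\Theta_l^2\,\mathcal G\Theta_k^2,
\]
which is $o(1)$ because \eqref{eq:gen} has no mixed derivatives. So for any deterministic weights $\alpha_k$,
\begin{equation}\label{eq:noise}
\E\av{\alpha m}^2\le o(1)\av{\alpha^2}.
\end{equation}

Take the partner to be the endpoint of an independent copy of the walker's path, and write
\[
S-s=\av{\Theta^2q'}+\av{vq}.
\]
For the first term, the weights $\hat\rho\,\Theta_k^2$ are bounded in $L^2$ and independent of the partner. Apply \eqref{eq:duhamel} to the partner. Use \eqref{eq:noise} for the $m'_k$, and Minkowski's inequality, conditionally on the partner, for the other terms. This gives
\[
\|\hat\rho\av{\Theta^2q'}\|_{L^2}\le C\|\Lambda\|_{L^2}+o(1).
\]
For the second term, \eqref{eq:duhamel} and \eqref{eq:noise} give $|\av{vq}|\le C(\Lambda+\E\Lambda)+o(1)$. Since $\av{vq}$ is bounded, the error can be taken bounded, and so tends to $0$ in $L^4$.

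Set $\Lambda=0$ before $\tau_1$. Over the last $\sqrt n$ units of the time $t$, $\Lambda$ changes by $O(1/n)$ in every $L^j$. So \eqref{eq:lag}, with $H$ the square of its earlier value, gives $\|\hat\rho\Lambda\|_{L^2}\le C\|\Lambda\|_{L^2}+o(1)$. Combining the two terms,
\[
\|\hat\rho\,\Delta\|_{L^2}(\tau)\le C\|\Lambda(\tau)\|_{L^2}+o(1)\le C\int_{\tau_1}^\tau\|\hat\rho\,\Delta\|_{L^2}+o(1).
\]
Gronwall's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Propositions~\ref{prop:avg} and~\ref{prop:conc} give
\begin{equation}\label{eq:closed}
\E f(\Theta(\tau))=\E f(\Theta(\tau_1))+\int_{\tau_1}^\tau\E\,\bar{\mathcal G}f+o(1).
\end{equation}
For $f=\Theta_k^2$ the integrand is $2b(s)(s-v_k)v_k$, so the $v_k$ solve \eqref{eq:rep} up to $o(1)$. Since $b$ is Lipschitz, \eqref{eq:early} and Gronwall's inequality give $\max_k|v_k-c_k|\to0$.

The operator $\bar{\mathcal G}$ does not raise degrees. Thus \eqref{eq:closed} is a closed linear system for the moments up to any given degree in any given coordinates. With $c_k$ in place of $v_k$, $\bar{\mathcal G}$ generates independent Ornstein--Uhlenbeck processes that carry $N(0,C(0))$ to $N(0,C(\tau))$. By Gronwall's inequality again, the moments of $\Theta$ are those of $N(0,C(\tau))$ up to $o(1)$.

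In particular $M_6\le15K^6+o(1)$ on $[0,T_n]$. As $M_6$ is continuous in time, $T_n=Tn^{3/2}$ for large $n$. By \eqref{eq:mfmom}, $R\to1$ in every $L^j$ uniformly for $t\ge t_n$, so $X$ has the same asymptotic moments as $\Theta$. The covariance of $\mu_t$ is diagonal by sign symmetry, and (ii) follows. The bound on $\E(\mathsf R_t-1)^2$ in (i) follows from \eqref{eq:mfmom} and Fatou's lemma.

For (iii), take $T$ large enough to cover $[\tau',\tau'']$. Let $\varphi$ be bounded and continuous, and put $F(\rho,s)=\int\varphi(u)k_s(\rho,u)\,du$. As in Proposition~\ref{prop:gen}, the expected sum of $\varphi(\sqrt n\eps)$ over the walker's accepted moves is $n\int\E F(\rho,S)\,d\tau+o(n)$. The function $F$ satisfies \eqref{eq:lip}. By Proposition~\ref{prop:conc} and the proof of Proposition~\ref{prop:avg}, the sum is therefore $n\int\bar F(s)\,d\tau+o(n)$. For $\varphi=1$, $\bar F$ is bounded below. For odd $\varphi$ it vanishes, by the symmetry of $\nu_s$ and $k_s$.
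\end{proof}

\section{Discussion}

Affine invariance relates two runs only when the start is transformed together with the target. It does not help the sampler to remove a mismatch between them. In the settings studied here, the stretch move quickly removes one number from that mismatch, the overall scale, and most of the shape survives for about $n^{3/2}$ iterations. The information count explains the exponent. Once the scale is right, a decision typically reveals an amount of information of order $n^{-1/2}$, while a change of shape needs order $n$ per walker.

The results have limits. They concern random pairs and a fixed stretch parameter, and we have not treated the two-subset update used in \texttt{emcee}. The constants are not explicit, so the theorems do not give run lengths for a particular dimension. Theorem~\ref{thm:false} has an exceptional set of times, describes most coordinates rather than each one, and does not locate the ensemble mean. Theorem~\ref{thm:limit} is free of these three restrictions, but it needs a Gaussian target and a concentric start, and it takes $L\to\infty$ first. Finding the exact dynamics of the slow stage when $L$ is proportional to $n$ remains open.

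For practice, the main lesson concerns initialisation. Runs that are compared to assess convergence should start from ensembles of different shapes, since starts that differ only in spread can agree on the wrong variances.

\end{document}
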